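# Landmarks Without Steps: How Rarely Can an Online Exp-Concave Learner Move?

Claude

*Autonomous unpublished manuscript*

## Abstract

The online quasi-Newton algorithm of Mhammedi and Gatmiry has $O(d\ln T)$ regret on exp-concave losses. It does its expensive work at $\widetilde O(\sqrt T)$ *landmark* rounds, but keeps moving its iterate in between. We study how many moves are needed. The losses are Lipschitz, exp-concave and fixed in advance, and regret and moves are measured in expectation.

On the unit ball, when each loss is fully revealed, we show that the minimax regret with $S$ moves is
$$\Theta\big(d\ln T+Td^2\ln^2 S/S^2\big)\qquad\text{for }T\ge d^3\text{ and }\max\{2,d^2\}\le S\le T.$$
Thus $\Theta(\sqrt{dT\ln T})$ moves are necessary and sufficient for optimal regret. The *surrogate* regret, which Newton-type analyses control, behaves differently: for large $T\ge d^4$, keeping it at $O(d\ln T)$ takes $\Omega(T)$ moves. Despite this, one subgradient per round, taken at the played point, suffices for $O(d\ln(dT))$ true regret with $\mathrm{poly}(d,\ln T)\sqrt T$ moves. The polynomial has large degree, and both of our algorithms use exact integrals of log-concave densities.

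## 1 Introduction

In Online Exp-Concave Optimization, a learner picks a point $w_t$ in a convex set $\mathcal C\subset\mathbb R^d$ at each round $t$ and pays $f_t(w_t)$ for an exp-concave loss $f_t$. Its regret is
$$\mathrm{Reg}_T=\sum_{t=1}^Tf_t(w_t)-\min_{u\in\mathcal C}\sum_{t=1}^Tf_t(u).$$
The Online Newton Step (ONS) guarantees $O(d\ln T)$ regret [HAK07]. Mhammedi and Gatmiry [MG23] obtain the same rate more cheaply by exploiting stability. Their iterates drift slowly, so a reference point, the landmark, needs replacing only $\widetilde O(\sqrt T)$ times [MG23, Lemma 4]. In all other rounds they take a cheap quasi-Newton step.

We ask how far this stability can be pushed. Can the steps between landmarks be dropped, so that the played point itself changes only $\widetilde O(\sqrt T)$ times? Can it change even less often? Call a round with $w_t\ne w_{t-1}$ a *move*.

**Contributions.** We answer both questions for Lipschitz losses chosen by an oblivious adversary, with guarantees in expectation. Constants in this summary may depend on the exp-concavity parameter.

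1. *The exact trade-off.* For $T\ge d^3$ and $\max\{2,d^2\}\le S\le T$, the full-information minimax regret on the unit ball with $S$ moves is $\Theta(d\ln T+Td^2\ln^2S/S^2)$ (Theorems 1 and 3). For fixed $d$, optimal regret therefore takes $\Theta(\sqrt{T\ln T})$ moves. This is the order of the landmark bound in [MG23], including its logarithm.

2. *The surrogate guarantee cannot be made lazy.* ONS and [MG23, Theorem 7] bound a quadratic surrogate of the regret. For $\max\{2,d^3\}\le S\le T$, every algorithm with $S$ moves has surrogate regret $\Omega(Td\ln S/S)$ in the worst case (Theorem 2). Plain batching matches this bound.

3. *Their feedback is nevertheless enough.* With one subgradient at $w_t$ per round, we obtain $O(d\ln(dT))$ true regret using $\mathrm{poly}(d,\ln T)\sqrt T$ moves, without smoothness (Theorem 4). The algorithm also gives $O(\sqrt{dT\ln(dT)})$ regret on general convex Lipschitz losses with the same bound on moves. The move bound is informative only when $T$ exceeds a large power of $d$.

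**Related Works.** LightONS [WZZ26] simplifies the approach of [MG23], and Normalized ONS [BZZ26] eliminates the expensive rounds altogether. Both may move in every round. Our lower bounds concern moves and do not constrain the number of matrix inversions.

Lazy online learning by coupling consecutive distributions goes back to [KV05, GVW10, AHM15]. Sherman and Koren [SK21] obtain rates of order $T/S$ for convex losses and $T/S^2$ for strongly convex losses, for $S\le\sqrt T$ and up to dimension and logarithmic factors. Agarwal et al. [AKST24] improve the dimension dependence without assuming smoothness. These methods minimize, or sample according to, the cumulative loss, so they use more than subgradients at played points. We know of no earlier $T/S^2$ rate for general exp-concave losses. Adaptive adversaries are treated in [CYLK20].

The closest lower bound is the one-dimensional trade-off between regret and Euclidean movement of Simchowitz [Sim20], where the order $\sqrt T$ already appears. Theorem 1 determines the dependence on $d$ and the logarithms for the number of moves.

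Our algorithms build on continuous exponential weights [HAK07]. Using a midpoint to gain a negative quadratic term is familiar from aggregation [Aud07], and negative variance terms in regret are studied in [HZC22]. Restarting after negative regret, and rewarding distant comparators to absorb estimation error, are related to devices from bandit convex optimization [BLE17].

**Outline.** Section 2 fixes the model. Section 3 proves the lower bounds. Sections 4 and 5 give the two algorithms, and Section 6 discusses what remains open. The appendices prove the lemmas of Section 5.

## 2 Preliminaries

Let $\mathcal B(1)$ be the Euclidean unit ball, and let $\mathcal C\subseteq\mathcal B(1)$ be compact and convex with nonempty interior. The horizon $T\ge2$ is known. A function $f$ is $\alpha$-exp-concave if $e^{-\alpha f}$ is concave.

**Assumption 1.** The convex, 1-Lipschitz losses $f_t:\mathcal C\to\mathbb R$ and measurable subgradient rules $g_t(w)\in\partial f_t(w)$, with $\|g_t(w)\|\le1$, are fixed before play.

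With *full information* the learner sees $f_t$ after round $t$. With *subgradient feedback* it sees only $g_t(w_t)$. An algorithm *has $S$ moves* if its expected number of moves is at most $S$ on every admissible sequence. For $u\in\mathcal C$, put
$$r_t(u)=\langle g_t(w_t),w_t-u\rangle,\qquad b_t(u)=f_t(u)-f_t(w_t)+r_t(u)\ge0.$$
The instantaneous regret is $r_t-b_t$. For $\alpha$-exp-concave losses, [HAK07, Lemma 3] gives
$$b_t(u)\ge\tfrac\beta2r_t(u)^2\qquad\text{for }\beta=\min\{1/16,\alpha/2\}.\tag{1}$$
The *surrogate regret* against $u$ is $\sum_t\big(r_t(u)-\frac\beta2r_t(u)^2\big)$.

We use three facts about a real log-concave variable $\xi$ with mean 0 and variance 1 [LV07, Section 5]:
$$\Pr(\xi\ge0)\ge1/e,\qquad\text{its density is at most }1,\qquad\Pr(|\xi|>s)\le e^{1-s}.\tag{2}$$
They apply to every unit marginal of an isotropic log-concave distribution. By the first two, the support of such a distribution contains the ball of radius $1/e$ about the origin.

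## 3 Lower Bounds Over a Ball

Both theorems of this section hold for $\mathcal C=\mathcal B(1)$ and for randomized algorithms with full information. The hard losses are nonnegative and 1-exp-concave and satisfy Assumption 1. Below, $c>0$ is an absolute constant.

**Theorem 1 (True regret).** *Let $T\ge d^3$ and $\max\{2,d^2\}\le S\le T$. For every algorithm with $S$ moves there is a loss sequence with*
$$\mathbb E\,\mathrm{Reg}_T\ge c\left(d\ln T+\frac{Td^2\ln^2S}{S^2}\right).$$

**Theorem 2 (Surrogate regret).** *Let $\beta\in(0,1/2]$ and $\max\{2,d^3\}\le S\le T$. For every algorithm with $S$ moves there are losses, subgradient rules and a point $u\in\mathcal B(1)$ with*
$$\mathbb E\sum_t\Big(r_t(u)-\tfrac\beta2r_t(u)^2\Big)\ge c\,\frac{Td\ln S}{S}.$$
*For deterministic algorithms, the same lower bound holds for the true regret.*

Fix a constant $C$ and let $T$ be large. Apply Theorem 1 with $S$ a small multiple of $\sqrt{dT\ln T}$. It shows that regret $Cd\ln T$ requires $\Omega(\sqrt{dT\ln T})$ moves when $T\ge d^3$. Similarly, Theorem 2 shows that surrogate regret $Cd\ln T$ requires $\Omega(T)$ moves when $T\ge d^4$.

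### 3.1 Nested One-Dimensional Games

The joint law of $w_1,\dots,w_t$ is determined by the losses before round $t$. We may therefore choose $f_t$ as a function of this law, and the resulting sequence is fixed before play.

Let
$$L=1+\lfloor\tfrac16\log_{16}S\rfloor\ge\tfrac1{17}\ln S,\qquad J=dL,\qquad n=\lfloor T/J\rfloor,\qquad s=S/J.$$
Under the hypotheses of either theorem, $s\ge1$ and $n\ge T/(2J)$. We play $J$ consecutive games of $n$ rounds, one for each coordinate $i$ and level $j=0,\dots,L-1$, with the levels of each coordinate in increasing order. Leftover rounds have constant losses.

Game $(i,j)$ has an interval of half-width $\rho=8^{-j}/\sqrt d$ in coordinate $i$, centered at 0 when $j=0$. Let $y=y(w)$ be the $i$th coordinate of $w$, rescaled so that this interval becomes $[-1,1]$. Let $\hat y_t$ be $y(w_t)$ clipped to $[-1,1]$.

In each round we choose a sign $\xi_t$ and a nondecreasing function $\gamma_t:[-1,1]\to[-6,6]$. Extend $\gamma_t$ by $-24$ on the left and $24$ on the right, and set
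$$\ell_t(w)=\sigma\int_0^{y(w)}\gamma_t,\qquad f_t=(\ell_t+\tfrac12)^2,\qquad\text{where }\ \sigma\le\frac{8^{1-L}}{240\sqrt d}.\tag{3}$$
The subgradient rule is $g_t=(1+2\ell_t)\sigma\gamma_t(y)\mathbf e_i/\rho$.

On $\mathcal B(1)$, the function $\ell_t$ is convex and $\frac1{10}$-Lipschitz, and $|\ell_t|\le\frac15$. The map $x\mapsto e^{-(x+1/2)^2}$ is concave and decreasing on $[-\frac15,\frac15]$. Hence $f_t$ is 1-exp-concave and 1-Lipschitz.

Let $G_t$ be the sum of the signs in the current game through round $t$, and let $G$ be its final value. Fix an integer $A\ge1$. If $|G_t|$ reaches $A$, the game is *saturated* and its remaining losses are constant. The earlier rounds are called *active*.

The interval for the next level is $\{y\in[-1,-\frac34]\}$ if $G\ge0$, and $\{y\in[\frac34,1]\}$ otherwise. Let $u$ lie in all these nested intervals, including those produced by the last level. Then $u\in\mathcal B(1)$, and in every game $y^*=y(u)$ satisfies
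$$|y^*|\le1,\qquad -Gy^*-\frac{G^2}{2A}\ge\frac{|G|}4.\tag{4}$$

If $\gamma_t\equiv\xi_t$ on $[-1,1]$, then $\ell_t(w_t)\ge\sigma\xi_t\hat y_t$ and $\ell_t(u)=\sigma\xi_ty^*$. Thus
$$f_t(w_t)-f_t(u)\ge\sigma\xi_t(\hat y_t-y^*)-\sigma^2.\tag{5}$$

### 3.2 Proof of Theorem 1

Number the rounds of a game from 1 to $n$. Put $m_t=\mathbb E\hat y_t$ and $a_t=m_t+G_{t-1}/A$. Choose $\gamma_t\equiv\xi_t=\operatorname{sign}a_t$, with $\operatorname{sign}0=1$. If the game has $n'$ active rounds, then
$$\sum_t\xi_tm_t\ge-\frac1A\sum_t\xi_tG_{t-1}=\frac{n'-G^2}{2A}.$$
By (4), the game's *score* satisfies
$$\sum_t\xi_t(m_t-y^*)\ge\frac{n'}{2A}+\frac{|G|}4.\tag{6}$$
Every score is nonnegative, and a saturated game scores at least $A/4$.

In an unsaturated game, $|a_{t+1}|\ge|a_t|+1/A-|m_{t+1}-m_t|$ and $|a_n|\le2$. Also $|m_{t+1}-m_t|\le2\Pr(w_{t+1}\ne w_t)$. Such a game therefore contains at least $n/(2A)-3/2$ moves in expectation.

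Take $A=\lfloor\max\{\sqrt n,\,n/(8s)\}\rfloor$. If the first term attains the maximum, (6) shows that every game scores at least $A/4$. Otherwise each unsaturated game uses more than $2s$ expected moves, so at least half the games are saturated. In both cases the total score is at least $JA/8$.

Let $S'=\min\{S,\sqrt{JT}\}$, so that $A\ge T/(32S')$. Choose $\sigma=J/(512S')$. The hypotheses give $S'\ge d^{3/2}S^{1/6}\ge d^{3/2}16^{L-1}$. Since $L\le2^{L-1}$, the condition in (3) holds. By (5),
$$\mathbb E\,\mathrm{Reg}_T\ge\frac{\sigma JA}8-\sigma^2T\ge\sigma^2T=2^{-18}\max\Big\{\frac{TJ^2}{S^2},\,J\Big\}.$$
This gives the second term of the theorem. For the first, $J=\Omega(d\ln T)$ if $S\ge T^{1/4}$, while $TJ^2/S^2\ge d^2\sqrt T\ge d\ln T$ otherwise. ∎

### 3.3 Proof of Theorem 2

We add a kink at the learner's median. In the surrogate regret, this charges the learner for any randomization.

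First, for every choice of $\gamma_t$,
$$r_t(u)-\tfrac\beta2r_t(u)^2\ge\sigma\gamma_t(\hat y_t)(\hat y_t-y^*)-256\sigma^2.\tag{7}$$
To check this, write $y=y(w_t)$, so that $r_t=(1+2\ell_t)\sigma\gamma_t(y)(y-y^*)$. If $|y|\le1$, then (7) follows from $|\ell_t|\le\min\{6\sigma,\frac15\}$ and $|\gamma_t(y)(y-y^*)|\le12$. If $|y|>1$, then $14\sigma|\hat y_t-y^*|\le r_t\le2$, and the left side of (7) is at least $r_t/2\ge7\sigma|\hat y_t-y^*|$.

Split the active rounds of a game greedily into maximal *windows*, each containing at most $1/4$ expected moves after its first round. A game with $s'$ expected moves has at most $4s'+1$ windows.

Let $c_t$ be a median of $\hat y_t$. In a window starting at $t_0$, choose
$$\xi_t=\operatorname{sign}(c_{t_0}+G_{t_0-1}/A),\qquad\gamma_t(y)=\xi_t+5\chi_t(y).$$
Here $\chi_t(y)=\operatorname{sign}(y-c_t)$ for $y\ne c_t$, and $\chi_t(c_t)\in[-1,1]$ is chosen so that $\mathbb E\chi_t(\hat y_t)=0$.

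Let $\omega_t=\mathbb E|\hat y_t-c_t|$. Throughout the window, each closed side of $c_{t_0}$ contains $\hat y_t$ with probability at least $1/4$. Hence $|c_t-c_{t_0}|\le4\omega_t$ and $|\mathbb E\hat y_t-c_{t_0}|\le5\omega_t$. Consequently,
$$\mathbb E\big[\gamma_t(\hat y_t)(\hat y_t-y^*)\big]=\xi_t(\mathbb E\hat y_t-y^*)+5\omega_t\ge\xi_t(c_{t_0}-y^*).$$
Let the windows have lengths $l_1,l_2,\dots$. Since $\xi_tc_{t_0}\ge-\xi_tG_{t_0-1}/A$, the right side sums to at least
$$\frac{\sum_kl_k^2-G^2}{2A}-Gy^*\ge\frac{\sum_kl_k^2}{2A}+\frac{|G|}4.$$

Put $a=n/\sqrt s\ge1/2$ and $A=\lceil a\rceil\le2a$. At least half the games have $s'\le2s$. Each of these is saturated or has $\sum_kl_k^2\ge n^2/(9s)$, and so contributes at least $a/36$. The other games contribute nonnegative amounts. By (7), the expected surrogate regret is at least
$$\frac{\sigma T\sqrt{J/S}}{144}-256\sigma^2T.$$
Take $\sigma=2^{-17}\sqrt{J/S}$, which satisfies (3) because $16^{L-1}d\le\sqrt S$. The bound is then $\Omega(TJ/S)$.

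For a deterministic algorithm, $\hat y_t=c_{t_0}$ throughout each window. Omit the kink and use (5) in place of (7). ∎

Theorem 2 is tight for $\beta=1/16$. Run ONS on $\lfloor S\rfloor$ equal batches with averaged subgradients. Its analysis [HAK07] bounds the batched surrogate by $O(d\ln S)$, and concavity of $r-\frac\beta2r^2$ gives $O(Td\ln S/S)$ overall.

## 4 A Matching Algorithm With Full Information

The algorithm plays the midpoint of two lazy samples from exponential weights. A large loss variance makes the samples move often. It also earns the midpoint negative regret, which pays for lowering the learning rate.

**Theorem 3.** *Suppose Assumption 1 holds, the losses are $\alpha$-exp-concave, and $\beta$ is as in (1). Let $\Lambda(T)=d+d\ln(1+T/d)$. A full-information algorithm has $5\sqrt{T\Lambda(T)}$ moves and $\mathbb E\,\mathrm{Reg}_T\le12\Lambda(T)/\beta$. For every $S\ge2$, some full-information algorithm with $S$ moves has*
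$$\mathbb E\,\mathrm{Reg}_T=O\left(\frac1\beta\Big(d\ln T+\frac{Td^2\ln^2S}{S^2}\Big)\right).$$

**Proof.** Write $\Lambda=\Lambda(T)$. Stage $j=0,1,\dots$ uses $\eta_j=2^{-j}\beta/12$. Let $\mu_t$ have density on $\mathcal C$ proportional to $\exp(-\eta_j\sum_s f_s)$, where $s$ ranges over the earlier rounds of the stage. Let $V_t=\mathrm{Var}_{\mu_t}(f_t)\le1$. The stage ends once its sum of $V_t$ reaches $24\Lambda/(\beta\eta_j)$. All these quantities are deterministic.

Run two independent Markov chains with marginals $\mu_t$, each using a maximal coupling of consecutive marginals. Play their midpoint.

*Regret.* Within a stage, $\ln\mathbb E_{\mu_t}e^{-\eta_jf_t}\le-\eta_j\mathbb E_{\mu_t}f_t+\eta_j^2V_t$. The left sides telescope to the logarithm of the average of $\exp(-\eta_j\sum_tf_t)$ over $\mathcal C$. Restricting this average to $(1-a)u+a\mathcal C$, with $a=d/(d+T)$, gives
$$\sum_t\big(\mathbb E_{\mu_t}f_t-f_t(u)\big)\le\Lambda/\eta_j+\eta_j\sum_tV_t.$$
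The losses are $\beta$-exp-concave, and $\ln\cosh x\ge x^2/3$ for $|x|\le1$. Therefore
$$f_t\Big(\frac{w+w'}2\Big)\le\frac{f_t(w)+f_t(w')}2-\frac\beta{12}\big(f_t(w)-f_t(w')\big)^2,$$
and so $\mathbb Ef_t(w_t)\le\mathbb E_{\mu_t}f_t-\beta V_t/6$.

The expected regret of stage $j$ is thus at most $\Lambda/\eta_j-\frac\beta{12}\sum_tV_t$. This is at most $-\Lambda/\eta_j$ for a finished stage and at most $\Lambda/\eta_j$ for the last one. The total is at most $\Lambda/\eta_0$.

*Moves.* Within a stage, Jensen's inequality bounds $d\mu_{t+1}/d\mu_t$ by $\exp(-\eta_j(f_t-\mathbb E_{\mu_t}f_t))$. Using $e^x-1\le2x$ on $[0,1]$, we get $\mathrm{TV}(\mu_t,\mu_{t+1})\le\eta_j\sqrt{V_t}$.

Over rounds that do not end a stage, $\sum\eta_j^2V_t\le\sum_j24\Lambda\eta_j/\beta=4\Lambda$. By Cauchy–Schwarz, the two chains make at most $4\sqrt{\Lambda T}$ expected moves after these rounds. Stage $j$ can finish only if $T\ge288\cdot2^j$, so stage changes add at most $\sqrt T$ moves.

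*General $S$.* Let $n=\min\{T,\lfloor S^2/(25\Lambda(S^2))\rfloor\}$. If $n=0$, staying at one point satisfies the claim. Otherwise form $n$ batches of length $\lceil T/n\rceil$, padding with constant losses. The batch averages are 1-Lipschitz and $\alpha$-exp-concave. Running the algorithm on them uses at most $S$ moves and has regret at most $24T\Lambda(n)/(\beta n)$, which has the claimed order. ∎

## 5 Lazy Learning With One Subgradient per Round

By Theorem 2, a lazy algorithm must use more of the gap $b_t$ than (1) provides. Under subgradient feedback that gap is not observed. We show that half of it can still be put to use. Define
$$H_t(u)=r_t(u)-\tfrac\beta4r_t(u)^2-\tfrac12b_t(u),$$
the average of the true and surrogate instantaneous regrets.

**Theorem 4.** *Let $\beta\in(0,1]$ and $D=C_1d\ln(2dT)$, where $C_1$ is a sufficiently large absolute constant. Under Assumption 1, Algorithm 1 uses only subgradient feedback, always plays in $\mathcal C$, has $D^{185}\sqrt T$ moves, and satisfies*
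$$\mathbb E\sum_tH_t(u)=O(D/\beta)\qquad\text{for every }u\in\mathcal C.$$
*In particular:*

*(a) For $\alpha$-exp-concave losses and $\beta$ as in (1), $\mathbb E\,\mathrm{Reg}_T=O((1+1/\alpha)\,d\ln(2dT))$.*

*(b) For convex losses and $\beta=\min\{1,\sqrt{D/T}\}$, $\mathbb E\,\mathrm{Reg}_T=O(\sqrt{dT\ln(2dT)})$.*

*The algorithm uses $O(d^2)$ operations per round. In addition, it computes the mass, mean and covariance square root of an explicit log-concave density on $\mathcal C$ at most $O(D^4)$ times.*

### 5.1 The Algorithm

The algorithm combines three mechanisms.

- A virtual target follows preconditioned gradient steps with a deliberately large step size. Sustained drift in the gradients then lowers a potential.
- The played point stays still and occasionally makes an amplified jump. The resulting error is controlled by how much the gradient varies near the target.
- Rare probes detect when that variation is large. The algorithm then penalizes a halfspace of comparators, and the unobserved gaps $b_t$ pay for the penalty.

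We use absolute constants $\kappa$ (large), $c_0$ (small) and $C_1$ (large), chosen in that order. Set
$$\delta=D^{-1},\quad\theta=h=D^{-4},\quad\delta_0=D^{-9},\quad\pi=\delta_0^4,\quad\varepsilon=\pi^5,\quad B=\lceil\sqrt T\rceil.$$
Let $\mathcal P=\{\pm\mathbf e_i/10:i\le d\}$ and $\phi(F)=\ln\big(\mathrm{vol}(\mathcal C)^{-1}\int_{\mathcal C}e^F\big)$.

---

**Algorithm 1.** Stage $j=0,1,\dots$ uses $\eta=2^{-j}c_0\beta$ and $\lambda=\beta/(4\eta)$, and starts with $F\equiv0$. It runs *epochs* until one ends with $\phi(F)\le-5D$. An epoch proceeds as follows.

1. **Landmark.** Replace $F$ by $(1-\theta)F$. Let $m,\Sigma$ be the mean and covariance of $\mu\propto e^F$ on $\mathcal C$. Use local coordinates $w=m+\Sigma^{1/2}v$, and write $y_t(v)=\eta\Sigma^{1/2}g_t(w)$. Set $Y_p=0$ for all $p\in\mathcal P$.

2. **Blocks.** Cut the following rounds into blocks of length $B$. Independently label each block *regular* with probability $1-\pi$, or *probe $p$* with probability $\pi/(2d)$ for each $p\in\mathcal P$.

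3. **Probe $p$.** In each round, play $p$ and add $y_t(p)$ to $Y_p$. As soon as $\|Y_p\|\ge h$, end the epoch (*type II*).

4. **Regular block.** The block is divided into *segments*. Write $v_t$ for the played point and $y_t=y_t(v_t)$. Over the regular rounds of the epoch so far, maintain:
   - $X=\sum y_s$ and $V=\sum\|y_s\|^2$;
   - $X'$, the sum of $y_s$ in the current segment;
   - $W$, the sum of the squared norms of all segment sums, including the current one.

   Before round $t$, set $x_t=-\kappa(X+X')$. If a segment starts, set $v_t=x_t$. Play $v_t$ and update the sums. Let
   $$\nu_t=1+\sum_{s\le t\text{ in the block}}\|y_s\|,\qquad q_t=\min\{1,\nu_t\|y_t\|/\varepsilon\}.$$
   With probability $q_t$, *jump* to $v_{t+1}=x_t-2\kappa y_t/q_t$. Otherwise keep $v_{t+1}=v_t$.

   A segment ends when its block does. It also ends, and is said to end *early*, if any of the following holds:
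   - (i) $\|X'\|\ge\delta_0$;
   - (ii) the values $q_s$ since the last jump or segment start sum to at least $D$;
   - (iii) $\mathcal E:=\|X\|^2+W+\lambda V\ge\delta^2$. This also ends the epoch (*type I*).

5. **Update.** If the epoch has type II and ended at $p$, let $\psi(v)=\langle Y_p/\|Y_p\|,v-p\rangle_+$. Otherwise let $\psi=0$. Add to $F$ the concave function
$$\Delta(v)=\sum_{t\text{ regular}}\Big(\langle y_t,x_t-v\rangle-\lambda\langle y_t,v_t-v\rangle^2\Big)+\sum_{p\in\mathcal P}\langle Y_p,p-v\rangle-\psi(v).$$

---

Blocks are truncated at round $T$. For the analysis, step 5 is also applied to an epoch interrupted by the horizon.

### 5.2 Regret Guarantee

The following lemmas are proved in Appendix B. In Lemmas 6 and 7, sums range over one epoch and expectations are conditional on the history at its start.

**Lemma 5 (Potential).** *We always have $\max F\le\phi(F)+D$. Moreover $\phi(F)\le0$ after every step 1, and $\phi(F)\le1$ at the horizon. There are at most $D$ stages, each with at most $21D^3$ epochs.*

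**Lemma 6 (The gaps pay for the penalty).** *If $u\in\mathcal C$ has local coordinate $v$, then*
$$\mathbb E\psi(v)\le\frac\eta2\,\mathbb E\sum_{t\text{ regular}}b_t(u)+\frac{8\delta_0}h(1+\|v\|).$$

**Lemma 7 (Cost of staying still).** $\ \mathbb E\sum_{t\text{ regular}}\langle y_t,v_t-x_t\rangle\le\theta.$

**Proof of Theorem 4.** Feasibility is part of Lemma 9 in Appendix A.

*One epoch.* Fix $u$, with local coordinate $v$. Let $F_{\rm old}$ and $F_{\rm new}$ be the functions before step 1 and after step 5, and let $F=(1-\theta)F_{\rm old}$. Using $H_t\le r_t$ in probe rounds,
$$\eta\sum_tH_t(u)\le\Delta(v)+\psi(v)+\sum_{t\text{ regular}}\Big(\langle y_t,v_t-x_t\rangle-\frac\eta2b_t(u)\Big).$$
Lemma 5 and Lemma 8(a) give $1+\|v\|\le3(2D-F(u))$. The last term of Lemma 6 is therefore at most
$$\frac\theta{1-\theta}\big(2D-F(u)\big)\le4\theta D-\theta F_{\rm old}(u).$$
Thus the flattening in step 1 absorbs the error, however distant $u$ is. With Lemmas 6 and 7 we obtain
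$$\mathbb E\Big[\eta\sum_tH_t(u)\Big]\le\mathbb E\big[F_{\rm new}(u)-F_{\rm old}(u)\big]+5\theta D.$$

*All epochs.* Divide by $\eta$ and sum. The additive errors in a stage total at most $5\theta D\cdot21D^3=105$. A finished stage ends with $F(u)\le-4D$, and the last stage ends with $F(u)\le D+1$. If the last stage has index $j$, then
$$\mathbb E\sum_tH_t(u)\le\frac{\mathbb E\big[2D\,2^j-3D(2^j-1)\big]}{c_0\beta}\le\frac{2D}{c_0\beta}.$$
For (a), inequality (1) gives $r_t-b_t\le H_t$. For (b), use $r_t-b_t\le H_t+\beta$, or the trivial bound $2T$ when $T\le D$.

*Moves.* There are at most $N=21D^4$ epochs and $\sqrt T+N$ blocks. A move occurs only at the start of a block, after an early end, or at a jump. By Lemma 9, the expected number of early ends is at most $N\delta_0^{-2}$.

In a regular block with $l=\sum_t\|y_t\|$,
$$\sum_tq_t\le\frac{l+l^2}\varepsilon\le\frac{1+2B\sum_t\|y_t\|^2}\varepsilon.$$
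Since $V\le1$ in every epoch, the expected number of jumps is at most $(\sqrt T+N+2BN)/\varepsilon$. The total is at most $9N\sqrt T/\varepsilon\le D^{185}\sqrt T$.

*Computation.* Each round needs a constant number of matrix–vector products and one rank-one update of a quadratic form. The function $F$ is a concave quadratic minus at most $21D^3$ hinges. Integrals are needed only between epochs. ∎

## 6 Discussion

The steps between landmarks in [MG23] are necessary for their surrogate guarantee, up to a constant fraction of the rounds. They are also necessary for any deterministic algorithm with optimal regret. For expected true regret against an oblivious adversary they can be dropped, and with full information the limit is $\Theta(\sqrt{dT\ln T})$ moves.

Under subgradient feedback, Theorems 1 and 4 settle the exponent of $T$ but not the dependence on $d$ and $\ln T$. We have not optimized the exponent 185, and we do not know whether subgradient feedback requires more moves than full information. We also leave open high-probability guarantees, and an implementation that replaces integration by Newton steps.

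# Appendices

## A Helper Lemmas

Taking $C_1$ large makes $D/d$ exceed any required absolute constant. It also ensures that $D$ is at least each of $1+d\ln(8T/h)$, $2+\log_2(T/h)$ and $\ln(1+T)$.

**Lemma 8.** *Let $F$ be continuous and concave on $\mathcal C$, and use coordinates in which $\mu\propto e^F$ is isotropic.*

*(a) Every point $v$ of the domain satisfies $\|v\|\le e\,(2d+\max F-F(v))$.*

*(b) There is an absolute constant $C_0$ such that, for $\|a\|\le1/4$, $\lambda\ge0$, $\|v_t\|\le1$ and $V=\sum_t\|y_t\|^2$,*
$$\ln\mathbb E_{v\sim\mu}\exp\Big(-\langle a,v\rangle-\lambda\sum_t\langle y_t,v_t-v\rangle^2\Big)\le-\lambda V+C_0(\|a\|^2+\lambda^2V^2).$$

**Proof.** (a) Assume $v\ne0$. Let $M=\max F-F(v)$ and $s=1/(2d+M)\le1/2$. By (2), the part of the domain where $\langle x,v\rangle\ge0$ has mass at least $1/e$. By concavity, its image under $x\mapsto(1-s)x+sv$ has mass at least $(1-s)^de^{-sM}/e\ge e^{-2}$. On the image, $\langle x,v/\|v\|\rangle\ge s\|v\|$. Chebyshev's inequality gives $s\|v\|\le e$.

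(b) Let $Z$ be the exponent. Then $\mathbb EZ\le-\lambda V$ and $e^Z\le1+Z+\frac12Z^2e^{|\langle a,v\rangle|}$. By (2) and Minkowski's inequality, $(\mathbb EZ^4)^{1/4}=O(\|a\|+\lambda V)$ and $\mathbb Ee^{2|\langle a,v\rangle|}=O(1)$. Apply Cauchy–Schwarz and $\ln x\le x-1$. ∎

Put $z_t=v_t-x_t$ and $\rho_0=1/(20\sqrt d)$.

**Lemma 9.** *All played points and targets lie in $\mathcal C$. In every epoch:*

*(a) $\|y_t(\cdot)\|\le\eta\le c_0$ and $\mathcal E\le2\delta^2+5c_0$. In particular, $\|X\|\le1/8$ and $V,W\le1$.*

*(b) In regular rounds, $\|z_t\|\le D^2\varepsilon/\nu_t$ and $\|v_t\|\le\rho_0$. In each regular block, $\sum_t\|y_t\|\|z_t\|\le D^3\varepsilon$.*

*(c) The expected number of early ends is at most $\delta_0^{-2}$.*

**Proof.** Since $\mathcal C\subseteq\mathcal B(1)$, we have $\Sigma\preceq I$, so $\|y_t(\cdot)\|\le\eta$. Before each regular round, $\mathcal E<\delta^2$. After it, $\mathcal E\le2\delta^2+4\eta^2+\lambda\eta^2$. Since $\lambda\eta^2\le c_0/4$ and $\lambda\ge1/(4c_0)\ge1$, this proves (a).

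Within a segment, $x_{t+1}=x_t-2\kappa y_t$. The error after the coin toss of round $t$, before any segment reset, is therefore
$$z_{t+1}^+=\begin{cases}-2\kappa y_t(1-q_t)/q_t&\text{after a jump},\\ z_t+2\kappa y_t&\text{otherwise.}\end{cases}\tag{8}$$
Let $\nu$ be the value of $\nu_s$ at the most recent jump or segment start before round $t$, with $\nu=1$ at the start of a block. The error immediately after that event has norm at most $2\kappa\varepsilon/\nu$.

Every later round $s<t$ has $q_s<1$, and hence $\|y_s\|\le\varepsilon q_s/\nu$. By rule (ii), these $q_s$ sum to less than $D$. Thus $\|z_t\|\le2\kappa(D+1)\varepsilon/\nu$ and $\nu_t\le\nu+D\varepsilon+1\le3\nu$. This gives the bound on $z_t$.

It follows that $\|v_t\|\le2\kappa\delta+D^2\varepsilon\le\rho_0$. Also $\sum_t\|y_t\|/\nu_t\le\ln(1+T)\le D$ in a block, which completes (b). All played points and targets have local norm less than $1/e$, so they are feasible by (2).

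For (c), rule (i) applies at most $\delta^2/\delta_0^2$ times before the last round of the epoch. Starting from any jump or segment start, the process $\mathbb 1\{\text{no jump yet}\}\exp(\sum_s q_s)$ is a supermartingale. Hence rule (ii) applies at most $Te^{-D}\le1$ times in expectation. Allowing one more early end in the last round, the expected total is at most $\delta^2/\delta_0^2+2\le\delta_0^{-2}$. ∎

The next lemma shows that the probes limit how much the gradients vary near the landmark. Define
$$o_t=\frac1{\rho_0}\sum_{p\in\mathcal P}\langle y_t(p),p\rangle,\qquad\Omega_k=\sum_{t\in\text{block }k}o_t.$$
The second sum covers the whole scheduled block, even if the epoch ends inside it. Both quantities are deterministic given the start of the epoch.

**Lemma 10.** *If $\|v\|\le\rho_0$, then $\|y_t(v)-y_t(0)\|\le o_t$. Summing over the blocks started in an epoch,*
$$\mathbb E\sum_k\min\{\Omega_k,1\}\le3d/\pi.$$

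**Proof.** Let $\Gamma\ge0$ be $\eta f_t$ in local coordinates, minus its tangent at 0. Then $\Gamma(p)\le\langle y_t(p)-y_t(0),p\rangle$. Since $\mathcal P$ is symmetric, $\sum_p\Gamma(p)\le\rho_0o_t$. So $0\le\Gamma\le\rho_0o_t$ on $\operatorname{conv}\mathcal P$, which contains the ball of radius $2\rho_0$. Every subgradient of $\Gamma$ in the ball of radius $\rho_0$ therefore has norm at most $o_t$.

Call a block *explosive* if, for some $p$, a prefix sum of $y_t(p)$ in the block has norm at least $2h$. Labelling the block with that $p$ ends the epoch. Hence the expected number of explosive blocks started is at most $2d/\pi$, and the expected number of these that are probes is at most $2d$.

Give a block labelled $p$ the value $\sum_{t\in\text{block}}\langle y_t(p),p\rangle$. Let $U$ be the total value of the nonexplosive probe blocks started. Averaging over labels,
$$\mathbb EU=\frac{\pi\rho_0}{2d}\,\mathbb E\sum_{k\text{ nonexplosive}}\Omega_k.$$
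Before the last block of the epoch, every $\|Y_p\|$ stays below $h$. The earlier probe blocks therefore have total value at most $2dh/10$, and each has value at most $2h/10$ in magnitude. The latter bound also holds for the last block if it is a nonexplosive probe.

Removing the explosive probe blocks gives $\mathbb EU\le(2d+2+4d)h/10\le dh$. Thus $\mathbb E\sum_{k\text{ nonexplosive}}\Omega_k\le40d^{5/2}h/\pi\le d/\pi$. The explosive blocks add at most $2d/\pi$. ∎

## B Proofs of Section 5

Call a regular block *calm* if none of its segments ends early. A calm block runs to its scheduled end as a single segment, and all its prefix sums have norm less than $\delta_0$.

### B.1 Proof of Lemma 5

Each round contributes at most $3\eta$ in absolute value to $\Delta+\psi$. In a type II epoch $\|Y_p\|\ge h$, so $\psi$ is at most $2\eta/h$ times the number of probe rounds. Hence $|F|\le4\eta T/h$ throughout a stage.

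Shrink $\mathcal C$ by the factor $h/(8T)$ about a maximizer of $F$. By concavity, $F\ge\max F-1$ on the resulting set, so $\phi(F)\ge\max F-D$. A stage can finish only if $4\eta T/h\ge5D$. There are therefore at most $2+\log_2(T/h)\le D$ stages.

Suppose inductively that an epoch starts with $\phi\in(-5D,0]$. By Jensen's inequality, step 1 leaves the potential at most $(1-\theta)\phi\le\min\{0,\phi+5\theta D\}$. Step 5 changes it by $\ln\mathbb E_\mu e^\Delta$. Expanding the squares in $\|X\|^2$ and $W$ gives
$$\sum_{t\text{ regular}}\langle y_t,x_t\rangle=-\frac\kappa2(\|X\|^2+W)+\kappa V.\tag{9}$$
Let $a=X+\sum_pY_p$.

If the epoch is not of type II, then all $\|Y_p\|<h$. By (9) and Lemma 8(b),
$$\ln\mathbb E_\mu e^\Delta\le-\frac\kappa2(\|X\|^2+W)+\kappa V-\lambda V+2C_0\|X\|^2+C_0\lambda^2V^2+O(dh).$$
Set $\kappa=4C_0+1$. For $c_0$ small and $C_1$ large, we have $\kappa\le\lambda/4$, and $C_0\lambda V\le1/4$ by Lemma 9(a). The right side is then at most $-\mathcal E/2+O(dh)$.

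If the epoch has type II, (2) shows that $\psi\ge1/10$ with $\mu$-probability at least $1/e-1/5$. Hence $\mathbb E_\mu e^{-2\psi}\le0.972$. Here $\mathcal E<\delta^2$ and $\sum_p\|Y_p\|\le2dh+c_0$. So $\|a\|=O(\delta+dh+c_0)$, and by (9),
$$\Delta+\psi\le O(\delta+dh+c_0)-\langle a,v\rangle.$$
Cauchy–Schwarz and Lemma 8(b) give
$$\ln\mathbb E_\mu e^\Delta\le\tfrac12\ln0.972+O(\delta+dh+c_0)\le-1/100.$$

Since $dh+\theta D=O(D^{-3})$, every completed epoch lowers $\phi$ by at least $\delta^2/4$. This closes the induction and allows at most $20D^3+1$ epochs per stage. An interrupted epoch ends with $\phi\le O(dh)\le1$. ∎

### B.2 Proof of Lemma 6

For each block started, draw the jump coins before the label. Define the block's *shadow run* as what would happen with these coins if the block were regular. This is well defined because the losses and subgradient rules are fixed in advance. For a regular block, the shadow run is the actual run.

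The label is independent of the past and of the shadow run. So for any $A_k\ge0$ determined by those two,
$$\mathbb E\sum_{k\text{ probe}}A_k=\frac\pi{1-\pi}\,\mathbb E\sum_{k\text{ regular}}A_k\le2\pi\,\mathbb E\sum_{k\text{ regular}}A_k.\tag{10}$$
By (10) and Lemma 9(c), the probability that some probe block has a non-calm shadow run is at most $2\pi\delta_0^{-2}=2\delta_0^2$. On that event we use $\psi(v)\le1+\|v\|$.

Suppose instead that all these shadow runs are calm, and that the epoch has type II and ends at $p$. Denote shadow quantities by a tilde. Bound $f_t(u)$ below by the tangent at $p$, and then bound the loss at $p$ below by the tangent at the shadow point. This gives
$$\eta\tilde b_t(u)\ge\langle y_t(p)-\tilde y_t,v-p\rangle.$$
Let $s_k=\sum_t\tilde y_t$ and $A_k=\eta\sum_t\tilde b_t(u)\ge0$, both summed over the shadow run of block $k$. Sum the last inequality over the rounds actually played in blocks labelled $p$. The unplayed part of the last block has a shadow sum of norm at most $2\delta_0$. Since $\|Y_p\|\ge h$,
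$$h\,\psi(v)\le\sum_{k\text{ probe}}A_k+(1+\|v\|)\Big(2\delta_0+\max_{p\in\mathcal P}\Big\|\sum_{k\text{ labelled }p}s_k\Big\|\Big).\tag{11}$$

To bound the maximum, put $\pi'=\pi/(2d(1-\pi))$ and
$$M_p=\sum_k\big(\mathbb 1\{k\text{ labelled }p\}-\pi'\,\mathbb 1\{k\text{ regular}\}\big)s_k.$$
This is a sum of martingale differences, and $\sum_{k\text{ labelled }p}s_k=M_p+\pi'X$.

Calm regular blocks satisfy $\sum_k\|s_k\|^2\le W\le1$. Every other regular block has $\|s_k\|\le1$, and their expected number is at most $\delta_0^{-2}$. Therefore
$$\sum_p\mathbb E\|M_p\|^2=2d(\pi'+\pi'^2)\,\mathbb E\sum_{k\text{ regular}}\|s_k\|^2\le4\pi(1+\delta_0^{-2})\le8\delta_0^2.$$
The maximum in (11) thus has expectation at most $4\delta_0$. Using (10) once more,
$$\mathbb E\psi(v)\le\frac{2\pi\eta}h\,\mathbb E\sum_{t\text{ regular}}b_t(u)+\Big(\frac{6\delta_0}h+2\delta_0^2\Big)(1+\|v\|).$$
The lemma follows because $2\pi/h\le1/2$. ∎

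### B.3 Proof of Lemma 7

Let $\zeta=\pi^2$ and $\bar y_t=y_t(0)$. Call block $k$ *quiet* if $\Omega_k\le\zeta$ and $\|\bar y_t\|\le2\zeta$ in all its scheduled rounds. This property is deterministic given the start of the epoch.

*Blocks that are not quiet.* By Lemma 10, the expected number of started blocks with $\Omega_k>\zeta$ is at most $3d/(\pi\zeta)$. Any other non-quiet regular block is the last block of the epoch or contains a round with $\|y_t\|>\zeta$. Since $V\le1$, there are at most $1+\zeta^{-2}$ of these. By Lemma 9(b), non-quiet blocks contribute at most
$$D^3\varepsilon\Big(\frac{3d}{\pi\zeta}+1+\zeta^{-2}\Big)\le3D^3\pi$$
in expectation.

*Quiet blocks.* Condition on the start of a quiet regular block $k$. Define $\bar\nu_t$ and $\bar q_t$ like $\nu_t$ and $q_t$, with $\bar y$ in place of $y$. Define deterministic vectors backwards by
$$K_t=\bar y_t+(1-\bar q_t)K_{t+1},$$
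with $K=0$ after the scheduled end of the block. We have $\|\bar y_t\|\le2\zeta\bar q_t$: this is clear if $\bar q_t=1$, and otherwise $\|\bar y_t\|\le\varepsilon\bar q_t$. By induction, $\|K_t\|\le2\zeta$.

By (8), the conditional mean of $z^+_{t+1}$ before the coin toss is $(1-q_t)z_t$. Writing $\mathbb E_t$ for this conditional expectation,
$$\langle z_t,\bar y_t\rangle=\langle z_t,K_t\rangle-\mathbb E_t\langle z_{t+1}^+,K_{t+1}\rangle+(\bar q_t-q_t)\langle z_t,K_{t+1}\rangle.$$
Let $\tau$ be the last round of the block's first segment. The initial error is zero, so summing over the block's rounds up to $\tau$ gives
$$\mathbb E\sum_{t\le\tau}\langle z_t,\bar y_t\rangle\le-\mathbb E\langle z^+_{\tau+1},K_{\tau+1}\rangle+2\zeta\,\mathbb E\sum_{t\le\tau}\|z_t\|\,|q_t-\bar q_t|.\tag{12}$$
The inner product on the right vanishes if the block is calm. Otherwise its magnitude is at most $2\zeta(D^2+2\kappa)\varepsilon\le D^3\varepsilon$.

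By Lemma 10, $\|y_t-\bar y_t\|\le o_t$ and $|\nu_t-\bar\nu_t|\le\Omega_k\le1$. Hence $|q_t-\bar q_t|\le(o_t\nu_t+\Omega_k\|\bar y_t\|)/\varepsilon$. With Lemma 9(b) and $\bar\nu_t\le2\nu_t$,
$$\sum_{t\le\tau}\|z_t\|\,|q_t-\bar q_t|\le D^2\sum_t\Big(o_t+2\Omega_k\frac{\|\bar y_t\|}{\bar\nu_t}\Big)\le3D^3\Omega_k.$$
Replacing $\bar y_t$ by $y_t$ on the left of (12) adds at most $D^2\varepsilon\Omega_k$. Rounds after $\tau$ occur only if the block is not calm, and add at most $D^3\varepsilon$. The expected contribution of the block is therefore at most
$$7D^3\zeta\Omega_k+2D^3\varepsilon\Pr(\text{the block is not calm}).$$

Summing over blocks with Lemmas 9(c) and 10,
$$\mathbb E\sum_{t\text{ regular}}\langle y_t,z_t\rangle\le3D^3\pi+21dD^3\pi+2D^3\varepsilon\delta_0^{-2}\le\theta.\qquad∎$$
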